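# Logarithmically Many Mass Points and a Staircase Secrecy Capacity in the Equal-Gain Poisson Wiretap Channel with Short Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the degraded discrete-time Poisson wiretap channel (DT–PWC) under a peak-intensity constraint $\mathcal A$. Soltani and Rezki proved that the optimal input has finitely many mass points and that the secrecy capacity stays bounded as $\mathcal A\to\infty$. We show that the optimal input always has $\Omega(\log\mathcal A)$ mass points, and $\Omega(\sqrt{\mathcal A})$ when the two channel gains differ. The logarithmic bound is attained. Suppose that the gains are equal and that the eavesdropper's mean dark count per pulse is below an absolute constant. Then the nonzero mass points follow one fixed geometric sequence, up to square-root errors. Their number is $\log\mathcal A/\log r+O(1)$, where $r$ is determined by the limiting secrecy capacity. For these channels the secrecy capacity is a staircase: it never reaches its limit, yet it is locally constant outside a set of peak values of density zero. We also find the exact exponent of the distance from each plateau to the limit.

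## I. Introduction

We describe the question, review what is known, and then list our results.

### A. Background

A direct-detection optical link driven by rectangular pulses of duration $\Delta$ produces Poisson photon counts. If a second, degraded detector listens in, the largest confidential rate is the maximum of a difference of two mutual informations [2]. Raising the peak intensity $\mathcal A$ then leads to two questions. How many intensity levels does the optimal transmitter use, and what does the extra intensity buy?

### B. Summary of Prior Work

Without an eavesdropper, both questions are well understood. The optimal input has finite support [3], and both $0$ and $\mathcal A$ are mass points [4]. Support-size bounds were obtained in [5], [6]. Fan *et al.* [7] recently proved that the number of mass points is asymptotic to an explicit constant times $\mathcal A^{2/3}$.

For the continuous-time Poisson wiretap channel, Laourine and Wagner [8] showed that the two levels $0$ and $\mathcal A$ are always optimal. The closest work to ours is that of Soltani and Rezki [1] on the DT–PWC. They proved finiteness of the optimal support and boundedness of the secrecy capacity. They did not quantify the support size or the approach to the high-intensity limit.

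For the Gaussian wiretap channel, finiteness is due to Ozel *et al.* [9], and Barletta and Dytso [10] gave an upper bound on the support size. The latter authors also observed that the usual entropy argument gives a lower bound that does not grow with the peak, because the secrecy capacity is bounded. The same obstacle arises here, and we know of no earlier growing lower bound for the DT–PWC.

We use two known tools. One is Robbins's formula for the Poisson posterior mean [13]. The other is the family of information–estimation identities of Guo, Shamai and Verdú [11] and of Atar and Weissman [12].

### C. Contributions

We first bound the gaps between optimal mass points. This gives growing lower bounds on the support size for every degraded DT–PWC. Hence the finiteness theorem of [1] cannot be improved to a bound of order $o(\log\mathcal A)$ for any channel.

We then show that logarithmic growth occurs whenever the gains are equal and the pulses are short enough. For these channels we locate all mass points, uniformly in the peak. Although no cost constraint is imposed, the transmitter leaves the peak unused for most values of $\mathcal A$. Table I compares these results with earlier ones.

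**Table I. Optimal inputs under a peak constraint, as $\mathcal A\to\infty$.**

| Channel | Number of mass points | Is $\mathcal A$ a mass point? |
|---|---|---|
| Discrete time, no eavesdropper [4], [7] | $\Theta(\mathcal A^{2/3})$ | Always |
| Continuous-time wiretap [8] | $2$ | Always |
| DT–PWC, unequal gains | $\Omega(\sqrt{\mathcal A})$ | Not addressed |
| DT–PWC, equal gains | $\Omega(\log\mathcal A)$ | Not addressed |
| DT–PWC, equal gains and short pulses | $\log\mathcal A/\log r+O(1)$ | Only on a set of density zero |

### D. Paper Organization

Section II fixes the model. Section III states the results, and Section IV proves them, with three lemmas deferred to the appendices. Section V concludes.

## II. The Degraded Discrete-Time Poisson Wiretap Channel

### A. Channel Model

Given an input $X=x\in[0,\mathcal A]$, the legitimate output $Y$ and the eavesdropper's output $Z$ are Poisson with means $(\alpha_Bx+\lambda_B)\Delta$ and $(\alpha_Ex+\lambda_E)\Delta$. All five parameters are positive. Degradedness means that $\alpha_B\ge\alpha_E$ and $\lambda_B/\alpha_B\le\lambda_E/\alpha_E$, and we assume that at least one inequality is strict. The secrecy capacity, in nats per second, is
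$$C_S(\mathcal A)=\max\ \Delta^{-1}[I(X;Y)-I(X;Z)].$$
An additional constraint $\mathbb E X\le\mathcal E$ is imposed only where stated.

### B. Known Properties

We use the following results of [1].

- **(F1)** The optimal input is unique and has finite support [1, Theorem 1, Corollary 1]. We write $N$ for its number of mass points.
- **(F2)** For the optimal input, let $c_S(x)=\Delta^{-1}[D(P_{Y|X=x}\|P_Y)-D(P_{Z|X=x}\|P_Z)]$. For some $\gamma\ge0$ we have $c_S(x)\le C_S+\gamma(x-\mathcal E)$ on $[0,\mathcal A]$, with equality at the mass points [1, Theorem 11]. Without an average constraint, the last term is absent.
- **(F3)** The limit $C_\infty=\sup_{\mathcal A}C_S(\mathcal A)$ is finite [1, Theorems 9 and 10].

## III. Main Results

### A. Lower Bounds on the Number of Mass Points

**Theorem 1.** Fix a degraded DT–PWC. Let $T=\min(\mathcal A,\mathcal E)$, or $T=\mathcal A$ if there is no average constraint. There is a constant $c_*>0$, depending only on the channel, such that for all sufficiently large $T$,
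$$N\ge c_*\sqrt T\quad\text{if }\alpha_B>\alpha_E,\qquad N\ge c_*\log T\quad\text{if }\alpha_B=\alpha_E.$$

*Proof.* See Section IV-B.

The idea is that the posterior mean crosses a gap in the support quickly. An intensity in the middle of a long gap is therefore estimated badly, and this forces $c_S$ above $C_\infty$.

### B. Structure of the Optimal Input for Equal Gains and Short Pulses

The remaining theorems concern channels with
$$\alpha_B=\alpha_E=\alpha,\qquad \lambda_B<\lambda_E,\qquad \lambda_E\Delta\le\varepsilon_0,\tag{1}$$
where $\varepsilon_0>0$ is a sufficiently small absolute constant. We do not compute $\varepsilon_0$. Define $r>1$ by
$$r-1-\log r=\frac{C_\infty}{\lambda_E-\lambda_B}.\tag{2}$$

**Theorem 2.** For each channel satisfying (1), there are constants $A_1,W_0>0$ with the following property. Put $A_k=A_1r^{k-1}$. For every $\mathcal A\ge2/(\alpha\Delta)$, the optimal mass points $0=x_0<x_1<\dots<x_{N-1}$ satisfy
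$$|x_k-A_k|\le W_0\sqrt{A_k}\quad(1\le k<N),\qquad N=\frac{\log\mathcal A}{\log r}+O(1).$$
As $\lambda_E\Delta\to0$, we have $\alpha\Delta A_1\to1$ and $r\sim\log\frac1{\lambda_E\Delta}$.

*Proof.* See Section IV-D.

With equal gains, $c_S$ is the expectation of a loss that depends only on the ratio of the intensity to its posterior mean. Between two distant mass points, the posterior mean stays at the lower one and then jumps within two counts. The loss therefore climbs until the ratio is about $r$, and collapses just afterwards. The main work is to show that exactly one mass point lies at each collapse.

### C. Behavior of the Secrecy Capacity at High Intensity

**Theorem 3.** For each channel satisfying (1), there is a constant $W$ such that, for all large $k$, the optimal input is the same for every $\mathcal A$ in
$$\mathcal P_k=\big[A_k+W\sqrt{A_k},\ A_{k+1}-W\sqrt{A_{k+1}}\big].$$
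This input has exactly $k+1$ mass points, all smaller than $\mathcal A$. In particular, $C_S$ is constant on $\mathcal P_k$.

*Proof.* See Section IV-E.

The plateaus $\mathcal P_k$ cover all of $[0,T]$ except a set of measure $O(\sqrt T)$. Along each one, the peak grows by a factor tending to $r$ with no gain in secrecy. The next theorem shows that the climbing nevertheless never stops.

**Theorem 4.** Assume (1), and let $\chi=\frac{r\log r}{r-1}-1$. For $\mathcal A\in\mathcal P_k$ and $k\to\infty$,
$$C_\infty-C_S(\mathcal A)=\exp\big[-(\chi+o(1))\,\alpha\Delta A_{k+1}\big].$$

*Proof.* See Section IV-F.

Convergence is thus exponential, but it has no single exponent. The quantity $-\log(C_\infty-C_S(\mathcal A))/(\alpha\Delta\mathcal A)$ has lower limit $\chi$ and upper limit $r\chi$.

*Remark.* By Lemmas 4–6 below, these optimal inputs have mean at most $2/(\alpha\Delta)$. Theorems 2–4 therefore remain valid under any additional constraint $\mathcal E\ge2/(\alpha\Delta)$.

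## IV. Proof of the Main Results

### A. Preliminaries

Put $S=(\alpha_BX+\lambda_B)\Delta$. It ranges over $[b,B]$, where $b=\lambda_B\Delta$ and $B=b+\alpha_B\Delta\mathcal A$. Then $Y$ has mean $S$ and $Z$ has mean $\theta S+d$, with $\theta=\alpha_E/\alpha_B$ and $d=(\lambda_E-\theta\lambda_B)\Delta\ge0$. We call the mass points of $S$ *atoms*.

Let $P_s(y)=e^{-s}s^y/y!$, and recall that $P_s(y)\le s^{-1/2}$. For a finitely supported law $\pi$ on $(0,\infty)$, let $P_\pi=\int P_s\,d\pi$ and
$$m_\pi(y)=\mathbb E[S\mid Y=y]=(y+1)P_\pi(y+1)/P_\pi(y).\tag{3}$$
We write $\pi+t$ and $\tau\pi$ for the laws of $S+t$ and $\tau S$.

**Lemma 1.** The function $m=m_\pi$ is nondecreasing. If $\pi$ has no atom in $(u,v)$, where $0\le u<v$, then
$$m(y+1)-m(y)\ge\frac{(m(y)-u)(v-m(y))}{m(y)},\tag{4a}$$
$$m(y+1)-u\ge\frac{v}{m(y)}\,(m(y)-u),\tag{4b}$$
$$v-m(y+1)\le\frac{u}{m(y)}\,(v-m(y)).\tag{4c}$$

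*Proof.* The posterior given $y+1$ is the posterior given $y$ reweighted by $S/m(y)$. Hence $m(y)m(y+1)=\mathbb E[S^2\mid y]\ge m(y)^2$. Each of (4a)–(4c) is a rearrangement of $\mathbb E[(S-u)(S-v)\mid y]\ge0$. ∎

Let $\ell(\rho)=\rho-1-\log\rho$ and $h(u,v)=u\log(u/v)-u+v$. The next lemma is a relative-entropy form of the identities in [11], [12].

**Lemma 2.** For finitely supported laws $\pi,\pi'$ on $(0,\infty)$,
$$-\frac{d}{dt}D(P_{\pi+t}\|P_{\pi'+t})=\sum_yP_{\pi+t}(y)\,\ell\!\left(\frac{m_{\pi+t}(y)}{m_{\pi'+t}(y)}\right),\tag{5}$$
$$\tau\frac{d}{d\tau}D(P_{\tau\pi}\|P_{\tau\pi'})=\sum_yP_{\tau\pi}(y)\,h\big(m_{\tau\pi}(y),m_{\tau\pi'}(y)\big).\tag{6}$$

*Proof.* Let $Q,Q'$ be the two output laws and put $f=Q/Q'$. The derivative of the divergence is $\sum\dot Q\log f-\sum\dot Q'f$. Termwise differentiation is valid because $|\log f(y)|=O(y+1)$ and the posterior means are bounded above and away from zero. Both mixtures satisfy
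$$\partial_tQ(y)=Q(y-1)-Q(y),\qquad \tau\partial_\tau Q(y)=yQ(y)-(y+1)Q(y+1).$$
Sum by parts, and note from (3) that $f(y+1)/f(y)$ is the ratio of the two posterior means. ∎

From now on $\pi$ is the optimal law of $S$, and $m_t=m_{\pi+t}$.

### B. Proof of Theorem 1

Let $B_0=b+\alpha_B\Delta T$. By (F2) and (F3), we have $c_S\le C_\infty$ at every input corresponding to some $s\in[b,B_0]$.

*Case 1: $\theta<1$.* Put $\hat m_\tau=m_{\tau\pi}/\tau$. By homogeneity, it satisfies (4a) for the gaps of $\pi$. Data processing, to remove the added dark count $d$, and (6) give
$$\Delta C_\infty\ge\int_\theta^1\mathbb E\,h(s,\hat m_\tau(Y))\,d\tau,\qquad Y\sim P_{\tau s}.$$
Fix $M\ge4/\sqrt\theta$ with $(1-\theta)M^2>6\Delta C_\infty$. Let $\max(b,4M^2)\le s\le B_0$ and $w=M\sqrt s\le s/2$. Suppose that $(s-2w,s+2w)$ contains no atom.

Whenever $|\hat m_\tau(y)-s|\le w$, inequality (4a) gives $\hat m_\tau(y+1)-\hat m_\tau(y)\ge2M^2$. So there are at most $1+\sqrt s/M\le2\sqrt s/M$ such counts $y$, and their total probability is at most $1/2$. For all other counts, $h(s,\hat m_\tau(y))\ge w^2/(3s)=M^2/3$. Thus $\Delta C_\infty\ge(1-\theta)M^2/6$, a contradiction.

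Each such interval therefore contains an atom. Centers spaced $4M\sqrt{B_0}$ apart in $[B_0/2,B_0]$ give $\Omega(\sqrt{B_0})$ disjoint intervals.

*Case 2: $\theta=1$.* Here $d>0$, and (5) gives
$$\Delta c_S=\int_0^d\mathbb E\,\ell\!\left(\frac{s+t}{m_t(Y)}\right)dt,\qquad Y\sim P_{s+t}.\tag{7}$$
Fix $\rho\ge4$ with $d(\log(\rho/2)-1)>2\Delta C_\infty$. Let $\max(b,4,d\rho^3)\le s\le B_0$, and suppose that $(s/\rho^3,\rho^3s)$ contains no atom. Then $\pi+t$ has none in $(2s/\rho^3,\rho^3s)$.

By (4b), $m_t(y)\ge s/\rho$ implies $m_t(y+1)>\rho s$. So at most one count has $m_t(y)\in[s/\rho,\rho s]$, and its probability is at most $1/2$. For all other counts, the loss in (7) is at least $\log(\rho/2)-1$. This contradicts the choice of $\rho$. There are $\Omega(\log B_0)$ disjoint intervals of this form. ∎

### C. Lemmas for Equal Gains and Short Pulses

Assume equal gains and $B\ge2$. Put
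$$\varepsilon=b+d=\lambda_E\Delta,\qquad L=\log(1/\varepsilon),\qquad K=K(B)=\Delta C_S/d.$$
Let $r_B>1$ solve $\ell(r_B)=K$, so that $r_B\ge K$. For $t\in[0,d]$ a bar denotes addition of $t$, as in $\bar s=s+t$. Angle brackets denote the average over $t\in[0,d]$. Define
$$\kappa_t(s)=\mathbb E\,\ell(\bar s/m_t(Y)),\quad Y\sim P_{\bar s},\qquad\kappa(s)=\langle\kappa_t(s)\rangle.$$
By (7) and (F2),
$$\kappa\le K\ \text{ on }[b,B],\qquad\kappa=K\ \text{ at every atom}.\tag{8}$$
Let $s_0<\dots<s_\nu$ be the atoms and $p_0,\dots,p_\nu$ their probabilities.

In this subsection and in the appendices, $c$ and $C$ are positive absolute constants that may change from line to line, and $\varepsilon$ is sufficiently small. The symbol $o(1)$ refers to $\varepsilon\to0$. All estimates are uniform in $b,d,B,t$ and the index $k$.

**Lemma 3.** We have $K=(1+o(1))L$. For all $y\ge0$,
$$c\min(y+1,B)/K\le m_t(y)\le C(y+1),\qquad m_t(y)\le m_0(y)+t.\tag{9}$$
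Moreover, $m_t(y)=(1+o(1))m_0(y)$ for $y\le2B$.

**Lemma 4.** We have $s_0=b$ and $s_1=1+o(1)$. If $s_2$ exists, then $s_2\ge cK$.

**Lemma 5.** Let $1\le k<\nu$, $a=s_k$ and $\sigma=s_{k+1}$.

- (a) $\sigma/a=r_B(1+O(\sigma^{-1/2}))$.
- (b) $|m_t(y)-\bar a|\le\sigma^{-2}$ for $\sigma/8\le y\le\sigma+1$.
- (c) If $\sigma<B$, there is an integer $n\in[\sigma,\sigma+C\sqrt{\sigma\log\sigma}]$ with $m_t(n+1)\ge\sigma/2$ for all $t$.

These three lemmas are proved in Appendices A–C.

**Lemma 6.** In the setting of Lemma 5, let $F(y)=\sigma-a-y\log(\sigma/a)$. Then
$$\log\frac{p_{k+1}}{p_k}\le F(\lfloor\sigma\rfloor),\qquad\text{and}\qquad\log\frac{p_{k+1}}{p_k}\ge F(n+2)\ \text{ if }\sigma<B.\tag{10}$$
For every $B\ge2$, we also have $p_j\le e^{-s_j}$ for $j\ge2$, $P_\pi(0)\ge c$, and $p_1\ge c/K$.

*Proof.* Note that $F(y)=\log(P_a(y)/P_\sigma(y))$. At $y=\lfloor\sigma\rfloor$, Lemma 5(b) gives
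$$\mathbb E[(S-a)^2\mid y]=m_0(y)\big(m_0(y+1)-m_0(y)\big)+(m_0(y)-a)^2\le C/\sigma.$$
All other atoms are at distance at least $1/4$ from $a$. So $a$ has posterior probability at least $1/2$, which proves the first inequality.

Now let $\sigma<B$. Since $m_0(n+1)\ge\sigma/2$, the reweighting in Lemma 1 gives $\Pr(S\le a\mid n+2)\le2a/\sigma$. Since $m_0(n+2)\le C\sigma$, Markov's inequality and Lemma 5(a) give $\Pr(S>\sigma\mid n+2)\le C/K$. So $\sigma$ has posterior probability at least $1/2$, which proves the second inequality.

As $\sigma/a\ge K/2$, we have $F(\lfloor\sigma\rfloor)\le-\sigma$. Hence $p_j\le e^{-s_j}$ for $j\ge2$, so $p_0+p_1\ge1/2$ and $P_\pi(0)\ge c$. Finally,
$$c/K\le m_0(0)P_\pi(0)=P_\pi(1)\le b+p_1+\sum_{j\ge2}p_j=p_1+o(1/K).\qquad∎$$

### D. Proof of Theorem 2

By Lemmas 4 and 5(a), the atoms grow geometrically and the errors are summable. Thus
$$s_k/s_j=r_B^{\,k-j}\big(1+O(s_{j+1}^{-1/2})\big)\quad(1\le j<k\le\nu),\qquad s_k=(1+o(1))\,r_B^{\,k-1}\quad(1\le k\le\nu).\tag{11}$$
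Choose $\varepsilon_0$ so that the lemmas hold and $s_k/r_B^{k-1}\in[0.9,1.1]$. For the rest of Section IV the channel is fixed, and implied constants may depend on it.

Since $m_t\le s_\nu+t$, condition (8) gives $K\ge\kappa(B)\ge\ell\big((B+d)/(s_\nu+d)\big)$. As $r_B\le r$,
$$s_\nu\le B\le r(s_\nu+d).\tag{12}$$

*Step 1: Comparing two peaks.* Let $B'\ge B$, and mark with primes the objects belonging to $B'$. Let $\delta=\pi'(S>B)$, and let $U$ be the indicator of $S>B$. In the physically degraded coupling, the secrecy rate per pulse is $I(S;Y|Z)\le H(U)+I(S;Y|Z,U)$. Writing $H_2$ for binary entropy, we get
$$dK(B')\le H_2(\delta)+(1-\delta)\,dK(B)+\delta\, dK(B').$$
That is,
$$d\,[K(B')-K(B)]\le H_2(\delta)/(1-\delta).\tag{13}$$
For a bound in the other direction, use
$$I_\pi(S;Y)=\int D(P_s\|P_{\pi'})\,d\pi-D(P_\pi\|P_{\pi'})$$
and the same identity for $Z$. Subtract them, and apply (5) and the optimality condition (8) for $\pi'$. This gives
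$$K(B')-K(B)\ge\Big\langle\sum_yP_{\pi+t}(y)\,\ell\big(m_t(y)/m'_t(y)\big)\Big\rangle.\tag{14}$$

*Step 2: Convergence of the ratio.* Lemma 6 gives $\delta\le2e^{-B}$. By (13), $K(B')-K(B)=O(e^{-B/2})$ uniformly in $B'$, and so $r-r_B=O(e^{-B/2})$. Since $\nu=O(\log B)$, we may replace $r_B$ by $r$ in the first relation of (11). With $\phi(B)=s_\nu/r^\nu$, this yields
$$s_k=\phi(B)\,r^k\big(1+O(r^{-k/2})\big),\qquad1\le k\le\nu.\tag{15}$$

*Step 3: Convergence of $\phi(B)$.* Fix a small $\beta>0$ and let $B$ be large. Let $j$ be the largest integer with $r^j\le\beta B$, and put $y=\lceil r^j/2\rceil$. By (11) and (12), both $s_{j+1}$ and $s'_{j+1}$ exist and lie in $[0.8r^j,1.1r^j]$. Lemma 5(b) then gives
$$m_t(y)=s_j+t+O(B^{-2}),\qquad m'_t(y)=s'_j+t+O(B^{-2}).$$
By (3), (9) and Lemma 6, $P_{\pi+t}(y)\ge c(c/K)^y\ge e^{-B/4}$ if $\beta$ is small enough. So (14) shows that $\ell(m_t(y)/m'_t(y))=O(e^{-B/4})$ for some $t$. It follows that $s_j/s'_j=1+O(B^{-2})$.

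By (15), $\phi(B)/\phi(B')=1+O(B^{-1/2})$ uniformly in $B'\ge B$. Hence $\phi(B)=\phi\,(1+O(B^{-1/2}))$ for some $\phi>0$. Since $r^\nu=O(B)$, there is a constant $W_1$ with
$$|s_k-\phi r^k|\le W_1r^{k/2}\qquad\text{for all }B\ge2,\ 1\le k\le\nu.\tag{16}$$
Bounded values of $B$ are covered by enlarging $W_1$.

Set $A_k=\phi r^k/(\alpha\Delta)$. Since $x_k=(s_k-b)/(\alpha\Delta)$, (16) gives the locations, and (12) gives the count. The limits as $\varepsilon\to0$ follow from (11) and Lemma 3. ∎

### E. Proof of Theorem 3

Take $W_2>W_1\sqrt r+rd$, let $k$ be large, and suppose that
$$\phi r^k+W_2r^{k/2}\le B\le\phi r^{k+1}-W_2r^{(k+1)/2}.$$
By (16), an atom $s_{k+1}$ would exceed $B$, so $\nu\le k$. If $\nu<k$, then (12) and (16) give $B\le\phi r^k+W_1r^{(k+1)/2}+rd$, which is false. So $\nu=k$, and all atoms lie strictly below the left endpoint of the interval.

The optimal input for $B$ is therefore feasible, and hence optimal, for that endpoint. By uniqueness it does not depend on $B$. Rescaling from $B$ to $\mathcal A$ and enlarging the constant proves the theorem. ∎

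### F. Proof of Theorem 4

Note that $\chi(r-1)=r\log r-r+1$. By (16), both bounds in (10) equal $-\chi(r-1)\phi r^k+O(\sqrt k\,r^{k/2})$. Summing over the index and using $c/K\le p_1\le1$, we get
$$\log p_k\le-\chi\phi r^k+o(r^k),\tag{17}$$
uniformly in $B$, with the matching lower bound whenever $s_k<B$.

Let $B$ correspond to a peak in $\mathcal P_k$. For any $B'\ge B$, every atom of $\pi'$ above $B$ has index at least $k+1$. So (13) and (17) give the upper bound in the theorem.

For the lower bound, let $B'$ correspond to a peak in $\mathcal P_{k+1}$. Lemma 5(c), applied to $\pi'$, gives a count $y=(1+o(1))\phi r^{k+1}$ with $m'_t(y)\ge s'_{k+1}/2$. Since $m_t(y)\le s_k+d$, the ratio $m_t(y)/m'_t(y)$ is at most $1/2$. By (14),
$$K(B')-K(B)\ge\ell(1/2)\,p_k\min_tP_{s_k+t}(y).$$
Stirling's formula gives $\log P_{s_k+t}(y)=-\chi(r-1)\phi r^k+o(r^k)$. With the lower bound matching (17), the right-hand side is $\exp[-\chi\phi r^{k+1}+o(r^k)]$. Finally, $\phi r^{k+1}=\alpha\Delta A_{k+1}$. ∎

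## V. Conclusions

The optimal input of a degraded DT–PWC has at least logarithmically many mass points in the peak intensity. Channels with equal gains and short pulses attain this order, far below the order $\mathcal A^{2/3}$ that holds without an eavesdropper. Their secrecy capacity approaches its limit through infinitely many exact plateaus.

Two questions remain open. We do not know whether the restriction $\lambda_E\Delta\le\varepsilon_0$ can be removed. We also prove no upper bound matching $\Omega(\sqrt{\mathcal A})$ for unequal gains.

## Appendix A: Proof of Lemma 3

We use the elementary bounds
$$\max\{\rho/2,\log(1/\rho)\}-1\le\ell(\rho)\le\rho+\log^+(1/\rho).\tag{18}$$

*Size of $K$.* By (5), the secrecy rate per pulse of any finitely supported input, divided by $d$, equals $\langle\mathbb E\,\ell((S+t)/m_t(Y))\rangle$. Here $m_t$ is that input's own posterior mean.

The posterior mean minimizes this expected loss, so replacing it by $Y+1$ gives an upper bound. We have $\mathbb E[\bar s/(Y+1)]\le1$ and $\mathbb E\log(Y+1)\le\log(\bar s+1)$. Since $b+t\ge\varepsilon t/d$,
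$$K\le\langle\log(1+1/(b+t))\rangle\le L+2.$$
For a lower bound, put mass $1/L$ at $1$ and the rest at $b$. All posterior means are then at least $1/(eL)$. The atom at $b$ alone gives $K\ge(1-1/L)(L-\log L-2)$.

*Lower bound on $m_0$.* Shifting by $t$ reweights the posterior of $S$ by the nonincreasing function $(1+t/S)^y$. Hence $m_t\le m_0+t$.

For $y+1\le B$, apply (8) at $s=y+1$. The event $Y\le y$ has probability at least $c$, so
$$K\ge c\left(\frac{y+1}{2(m_0(y)+d)}-1\right).$$
Since $dK\to0$, we obtain $m_0(y)\ge c(y+1)/K$. By monotonicity this extends to $y\le2B$ with a smaller $c$.

*Dependence on $t$.* Let $g_t(y)=\int e^{-s}(s+t)^y\,d\pi$, so that $m_t(y)=g_t(y+1)/g_t(y)$. For $y\le2B+1$,
$$1\le\frac{g_t(y)}{g_0(y)}=\sum_{j=0}^y\binom yjt^j\prod_{i=1}^j\frac1{m_0(y-i)}\le e^{CKt}=1+o(1).$$
This proves the last assertion of the lemma. With monotonicity, it also proves the lower bound in (9).

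*Upper bound.* Let $y_1$ be the largest integer with $m_0(y_1)>4y_1$, so $0\le y_1<B/4$. Then $m_t(y)\le4\max(y,y_1+1)+d$ for all $y$. It suffices to bound $y_1$ by an absolute constant.

Suppose that $y_1$ is large, and let $2y_1\le s\le\sqrt K\,y_1$. On $Y\ge y_1$ we have $m_t(Y)\ge3y_1$, so $\bar s/m_t(Y)\le\sqrt K$. The event $Y<y_1$ has probability at most $e^{-s/8}$, and on it $\bar s/m_t(Y)\le CKs$. Also $\mathbb E\log^+(m_t(Y)/\bar s)\le C$. By (18),
$$\kappa(s)\le\sqrt K+CKse^{-s/8}+C<K.$$
So $[2y_1,\sqrt K\,y_1]$ contains no atom. Then (4b) gives $m_0(y_1+1)\ge\sqrt K\,y_1/2>4(y_1+1)$, contradicting the maximality of $y_1$. ∎

## Appendix B: Proof of Lemma 4

Write
$$\kappa_t(s)=\bar s\,\mathbb E[1/m_t(Y)]+\mathbb E\log m_t(Y)-\log\bar s-1,$$
and recall that $\frac{d}{ds}\mathbb Ef(Y)=\mathbb E[f(Y+1)-f(Y)]$.

On $[b,\sqrt\varepsilon]$, (9) gives $\kappa_t'(s)\le CK-1/\bar s<0$. On $[\sqrt\varepsilon,c_0]$, it gives $\kappa_t(s)\le CK\bar s+C+L/2<K$, provided the absolute constant $c_0$ is small. By (8), there is no atom in $(b,c_0)$.

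Let $v$ be the smallest atom above $b$, which exists because $K>0$. Since $m_0(0)\ge c/K\ge2b$, inequality (4b) gives $m_0(1)\ge v/2$. Hence $c_0\le v\le C$, and $m_t(y)\ge c$ for all $y\ge1$.

Put $\mu=1/m_0(0)\le CK$. Separating the term $Y=0$ in the first expectation, we find
$$\kappa(s)=(1+o(1))\,\mu se^{-s}+O(s+\log K),\qquad s\ge c_0,\tag{19}$$
$$\kappa''(s)=(1+o(1))\,\mu(s-2)e^{-s}+O(\log K),\qquad\tfrac12\le s\le\tfrac32.\tag{20}$$
Choose $c_1$ so that the last term of (19) is at most $K/2$ for $s\le c_1K$. Let $s$ be any atom in $[c_0,c_1K]$, for example $v$. Then $\mu se^{-s}\ge K/3$, which forces $s\le C$. So (19) improves to $\mu se^{-s}=(1+o(1))K$.

On the other hand, $\kappa(1)\le K$ gives $\mu e^{-1}\le(1+o(1))K$. Hence $s=1+o(1)$ and $\mu=(e+o(1))K$. By (20), $\kappa$ is strictly concave on $[1/2,3/2]$, so there is only one such atom. Finally, $m_0(0)=1/\mu<c_0$ shows that $b$ is an atom. ∎

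## Appendix C: Proof of Lemma 5

We argue by induction on $k$, with the hypothesis
$$s_{k-1}\le2a/K,\qquad\sigma\ge\sqrt K\,a.\tag{21}$$
Lemma 4 gives (21) for $k=1$. Assuming (21), we prove (a)–(c) and show that $\sigma$ is the only atom in
$$\mathcal I=[\sigma,\min(\sqrt K\,\sigma,B)].$$
Since $r_B\ge K$, these conclusions give (21) for $k+1$.

*Step 1: Shape of the posterior mean.* Let $n$ be the least count with $m_0(n)\ge4a$. It is finite because $m_0(y)\to s_\nu\ge\sigma$, and it is positive because $m_0(0)=O(1/K)$. We claim that
$$m_t(y)\ge\bar a\,(1-2^{-y/2})\quad\text{for }y\ge\sigma/8,\tag{22}$$
$$m_t(y)\le\bar a\,(1+12\cdot4^{y-n})\quad\text{for }y<n,\tag{23}$$
$$m_t(n+1)\ge\sigma/2\quad\text{if }n\le2B.\tag{24}$$

By (9) and (21), there is a count $y_0\le Ca\le\sigma/16$ with $m_t(y_0)\ge2(s_{k-1}+t)$. From there on, (4c) shows that $(\bar a-m_t(y))^+$ at least halves at each step. This gives (22).

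For $y<n$ we have $m_t(y)<4\bar a$. By (4b) for the gap $(\bar a,\bar\sigma)$, a positive excess $m_t(y)-\bar a$ at least quadruples at each such step. This gives (23).

If $n\le2B$, Lemma 3 gives $m_t(n)\ge3\bar a$, and (4b) gives (24).

*Step 2: Derivatives of $\kappa_t$.* Let $s\in\mathcal I$ and $R=s/a$. Then $\sqrt K\le R\le2s$, so both $s$ and $R$ are large. Define
$$\omega_\pm(y)=\int_{m_t(y)}^{m_t(y+1)}\frac{(\bar s-u)^\pm}{u^2}\,du,\qquad\omega=\omega_+-\omega_-.$$
Thus $\omega(y)=\ell(\bar s/m_t(y))-\ell(\bar s/m_t(y+1))$. Differentiation gives
$$\kappa_t'(s)=\mathbb E[1/m_t(Y)]-1/\bar s-\mathbb E\,\omega(Y),\tag{25}$$
$$\kappa_t''(s)\le\bar s^{-2}-\mathbb E[\omega(Y)(Y-\bar s)/\bar s].\tag{26}$$
In (26) we dropped the nonpositive term $2\,\mathbb E[1/m_t(Y+1)-1/m_t(Y)]$.

Call a quantity *negligible* if it is $O(s^{-10})$. Let $J$ be the set of counts in $[s/2,3s/2]$. By (9) and $K\le4s^2$, all integrands below are bounded by fixed polynomials in $s$ and $Y$. Counts outside $J$ therefore contribute negligibly.

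From (9) and (22)–(24) we obtain
$$\sum_{y\in J}\omega_+(y)\le CR,\qquad\sum_{y\in J}\omega_-(y)\le C,\qquad\omega_-(y)=0\ \text{ for }y\le n-2,\tag{27}$$
$$\omega_+(y)\le CR\,(4^{y-n}+2^{-s/4})\quad\text{for }y\in J,\ y\le n-2,\tag{28}$$
$$\omega_+(n-1)+\omega_+(n)\ge\int_{4\bar a}^{8\bar a}\frac{\bar s-u}{u^2}\,du\ge cR\quad\text{if }n\le2s.\tag{29}$$

*Step 3: Atoms come before the jump.* Call $s\in\mathcal I$ *early* if $s+3\sqrt s\le n$. We show that every atom $s\in\mathcal I$ is early. Fix a large absolute constant $M$.

Suppose first that $n\le s-M\sqrt s$. For $Y>n$, (24) gives $\bar s/m_t(Y)\le3\sqrt K$. By (9) and Chebyshev's inequality,
$$\mathbb E[\bar s/m_t(Y);\,Y\le n]\le CK\,\mathbb E[\bar s/(Y+1);\,Y\le n]\le CK\Pr(Y\le n+1)\le CK/M^2.$$
So (9) and (18) give $\kappa(s)\le3\sqrt K+CK/M^2+C<K$, and $s$ is not an atom.

Suppose next that $s-M\sqrt s<n<s+3\sqrt s$. Then $P_{\bar s}(n-1)$ and $P_{\bar s}(n)$ are at least $c/\sqrt s$. By (22), (25), (27) and (29),
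$$\kappa'(s)\le CR/s-cR/\sqrt s+C/\sqrt s<0.$$
But (8) requires $\kappa'(s)\ge0$ at every atom $s>b$, including an atom at $B$. So again $s$ is not an atom.

*Step 4: Estimates at early points.* Let $s$ be early and put $q=P_s(n)$. We claim that, up to negligible errors,
$$cRq\le\mathbb E\,\omega(Y)\le CRq,\qquad\mathbb E[\omega(Y)(Y-\bar s)/\bar s]\ge cRq/\sqrt s,\tag{30}$$
$$\mathbb E|1-\bar a/m_t(Y)|\le\min\{1/4,\ Cq\sqrt s\}.\tag{31}$$

If $n>2s$, then $q$ and all three expectations are negligible, by (22), (23), (27) and (28). So assume $n\le2s$. We use three facts about the Poisson weights:

- $q/2\le P_{\bar s}(n)\le2q$.
- $P_{\bar s}(y)\le2^{n-y}P_{\bar s}(n)$ for $y\le n$.
- Both $P_{\bar s}(y)$ and $(y-\bar s)P_{\bar s}(y)$ decrease for $y\ge n-1$, because there $y>\bar s$ and $(y-\bar s)(y+1-\bar s)\ge\bar s$.

With (27)–(29), these give $cRq\le\mathbb E\,\omega_+\le CRq$ and $\mathbb E\,\omega_-\le Cq$, up to negligible errors. Since $R$ is large, the first part of (30) follows.

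In the second expectation of (30), the counts $y<\bar s$ contribute negligibly by (27) and (28), since $n-y\ge2\sqrt s$. The remaining counts contribute at least $(cR-C)P_{\bar s}(n)(n-\bar s)/\bar s\ge cRq/\sqrt s$.

By (22) and (23), the expectation in (31) is at most $Cq+\Pr(Y\ge n)$, up to a negligible error. Chebyshev's inequality gives $\Pr(Y\ge n)\le1/8$. Comparison with a geometric series gives
$$\Pr(Y\ge n)\le P_{\bar s}(n)\,\frac{n+1}{n+1-\bar s}\le Cq\sqrt s.$$
Since $q\le s^{-1/2}$, this proves (31).

Insert (30) and (31) into (25) and (26), use $1/a=R/s$, and average over $t$. At every early point we get
$$R\,(c/s-Cq)\le\kappa'(s)\le R\,(C/s-cq),\qquad\kappa''(s)\le2s^{-2}-cRq/\sqrt s.\tag{32}$$

*Step 5: Conclusion.* If $s$ is early and $\kappa'(s)=0$, then (32) gives $q\ge c/s$, and hence $\kappa''(s)<0$. Suppose that $\mathcal I$ contained two atoms. Both would be early, and so would all points between them. By (8), $\kappa$ would have an interior minimizer between them, with $\kappa'=0$ and $\kappa''\ge0$. This is impossible, so $\sigma$ is the only atom in $\mathcal I$.

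Now take $s=\sigma$. Since $\kappa'(\sigma)\ge0$, (32) gives $q\le C/\sigma$. For $y\in J$ we have $m_t(y)\le C\sigma$, and therefore
$$|\ell(\bar\sigma/m_t(y))-\ell(\bar\sigma/\bar a)|\le CR\,|1-\bar a/m_t(y)|.$$
By (8) and (31),
$$K=\langle\ell(\bar\sigma/\bar a)\rangle+O(R/\sqrt\sigma).$$
Here $\bar\sigma/\bar a=R(1+O(\varepsilon/a))$, so (18) gives $R\le CK$. Then $\varepsilon/a=\varepsilon R/\sigma\le1/\sigma$, and so $\ell(R)=\ell(r_B)+O(R/\sqrt\sigma)$. Since $\ell'\ge1/2$ on $[2,\infty)$, this proves (a).

Part (b) follows from (22), (23) and $n\ge\sigma+3\sqrt\sigma$.

If $\sigma<B$, then $\kappa'(\sigma)=0$, so $P_\sigma(n)\ge c/\sigma$. The Chernoff bound gives $n\le\sigma+C\sqrt{\sigma\log\sigma}\le2B$. With (24), this proves (c). ∎
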